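\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb}

\newcounter{resultcounter}
\newtheorem{thm}[resultcounter]{Theorem}
\newtheorem{lem}[resultcounter]{Lemma}
\newtheorem{prop}[resultcounter]{Proposition}

\newcommand{\eps}{\epsilon}
\newcommand{\e}{{\rm e}}
\newcommand{\col}{{\rm col}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\K}{{\mathbb K}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\cU}{{\mathcal U}}

\begin{document}

\title{On the singularity of random tensors with independent entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix $d\ge3$ and $p<1$. We prove that the hyperdeterminant of an $n\times\cdots\times n$ tensor of order $d$, whose entries are independent complex random variables with atoms of mass at most $p$, vanishes with probability $O(n^Cp^{dn})$, where $C=C(d,p)$. The entries need not have moments or a common law, and the bound is optimal up to the power of $n$. For independent uniform signs we find the exact asymptotics of this probability, which for $d=3$ is $(16+o(1))\,n^5(3/32)^n$. The proof combines the Bernoulli decomposition with polynomial interpolation and the Szemer\'edi--Trotter theorem.
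\end{abstract}

\maketitle

\section{Introduction}

Let $d\ge3$ be fixed, and let $I_1,\dots,I_d$ be disjoint sets of cardinalities $n_1,\dots,n_d$. Write $I$ for their union and $N=n_1+\cdots+n_d$. A \emph{cell} is a set $\alpha\subset I$ with exactly one element in each $I_b$. To a tensor $A=(a_\alpha)$, indexed by the cells, corresponds the multilinear form
$$
f(x)=\sum_\alpha a_\alpha x^\alpha,\qquad x\in\C^I,\quad x^\alpha=\prod_{i\in\alpha}x_i .
$$
A \emph{singular point} of $A$ is a vector $x\in\C^I$, with non-zero restriction to each $I_b$, such that $\partial_if(x)=0$ for all $i\in I$. The tensor is \emph{singular} if it has such a point. When $n_b-1\le\sum_{b'\ne b}(n_{b'}-1)$ for all $b$, the singular tensors are the zeros of one irreducible polynomial, the hyperdeterminant ${\rm Det}$ \cite[Chapter~14]{GKZ}. For square matrices the same definition gives the determinant. We make two assumptions.
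\begin{itemize}
\item[(H)] {\em The $a_\alpha$ are independent complex random variables, and there is $p\in(0,1)$ such that $\P(a_\alpha=z)\le p$ for all $\alpha$ and all $z\in\C$.}
\item[(F)] {\em There is $\theta>0$ such that $\theta N\le n_b\le(\frac12-\theta)N$ for all $b$.}
\end{itemize}
The format $n\times\cdots\times n$ satisfies (F) with $\theta=1/(2d)$. Our main result is the following.

\begin{thm}\label{thm:main}
Under \emph{(H)} and \emph{(F)}, $\P(A\text{ is singular})\le N^Cp^N$, where $C$ depends only on $d,p,\theta$.
\end{thm}

Only the power of $N$ can be improved. If the $N-d+1$ entries whose cells differ from a given cell in at most one place all vanish, the indicator of that cell is a singular point. When $\P(a_\alpha=0)=p$ for all $\alpha$, this event has probability $p^{N-d+1}$.

Theorem~\ref{thm:main} comes from a description of the singular points. At every exponential order, only those of bounded support matter.

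\begin{thm}\label{thm:support}
Assume \emph{(H)} and \emph{(F)}, and let $K$ be an integer with $1\le K\le\sqrt N$. The probability that $A$ has a singular point with at least $K$ non-zero coordinates in some $I_b$ is at most $(CK^{-c})^N$, where $C,c>0$ depend only on $d,p,\theta$.
\end{thm}

For random signs this leads to an asymptotic formula.

\begin{thm}\label{thm:signs}
Let $A$ be an $n\times\cdots\times n$ tensor of fixed order $d\ge3$ with independent entries uniform on $\{-1,1\}$. Put $\lambda_d=\frac14(\frac38)^{d-2}$. Then, for some $c=c(d)>0$,
$$
\P({\rm Det}\,A=0)=\big(1+O_d(\e^{-cn})\big)\,d(d-1)\Big(\frac83\Big)^{d-2}n^d(n-1)^2\,\lambda_d^n .
$$
\end{thm}

For matrices, these questions start with Koml\'os \cite{Ko}. The first exponential bound for sign matrices is due to Kahn, Koml\'os and Szemer\'edi \cite{KKS}. Tikhomirov \cite{Ti} found the rate $(1/2+o(1))^n$, and exact asymptotics for finitely supported laws were obtained in \cite{JSS,HSW}. Bruneau and Germinet \cite{BG} used the Bernoulli decomposition of \cite{AGKW} to get the bound $O(n^{-1/2})$ for independent real entries, under a non-degeneracy condition which implies (H). They asked whether Hal\'asz-type arguments can be carried out in that generality. Exponential bounds for entries with different laws were proved under further assumptions in \cite{BVW,LTV}, and under a bound on the atoms alone in \cite{HKS}. Polavarapu \cite{Pol} combined the Bernoulli decomposition with Fourier estimates to treat every corank.

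Much less is known when the equations are not linear. Kozma and Zeitouni \cite{KZ} studied common roots of random sign polynomials. Ono and Swaminathan \cite{OS} proved that random sign hypersurfaces are smooth with high probability, as conjectured in \cite{BS}. In both theorems the number of variables is fixed and the degree grows. Nguyen \cite{Ng} treated real double roots of systems of independent subgaussian polynomials in many variables. We know of no earlier proof that the hyperdeterminant of an $n\times n\times n$ sign tensor is non-zero with probability tending to one.

The matrix proofs rest on the linearity of the determinant in each row, whereas the degree of ${\rm Det}$ in each slice is exponential in $n$. One can expose the equations $\partial_if=0$ one after another and apply B\'ezout's inequality, as in Poonen's sieve \cite{Poo}. But the system is overdetermined by a single equation, and each entry occurs in $d$ equations. The last equations therefore contain too few new entries to compensate for an exponential B\'ezout number, and they have to be given up.

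We make up for this loss by confining the singular point to varieties of large codimension and controlled degree. If the monomials $x^\alpha$ satisfy few additive relations, these varieties are produced by interpolation. This is the main new step. It is inspired by the degree reduction of Guth and Katz \cite{GK} and by the count of tangent plane curves in \cite{ESZ}. If the monomials satisfy many relations, we use the relations themselves, in the spirit of \cite{Ha,KKS}. The necessary saving then comes from the Szemer\'edi--Trotter theorem, applied as in Elekes's sum-product argument \cite{El}.

\section{Proof}

The letters $c,C$ denote positive constants depending only on $d,p,\theta$. We take $N$ large, since the theorems are trivial for bounded $N$. Lemmas~\ref{lem:bern}, \ref{lem:halasz}, \ref{lem:mult} and \ref{lem:ST} are variants of known results, and are proved in the appendix.

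\subsection{Bernoulli decomposition and B\'ezout's inequality}

\begin{lem}\label{lem:bern}
Put $\rho=(1-p)/2$. Under \emph{(H)} one can realize the entries as $a_\alpha=u_\alpha+\delta_\alpha\eps_\alpha$, where $\delta_\alpha\ne0$, the $\eps_\alpha$ are Bernoulli variables with parameters in $[\rho,1-\rho]$, and all the pairs $(u_\alpha,\delta_\alpha)$ and variables $\eps_\alpha$ are independent.
\end{lem}

Until the end of the proof of Theorem~\ref{thm:support}, we condition on the $u_\alpha$ and $\delta_\alpha$, and all bounds are uniform in them. The probability space is then finite, and the atoms of the entries have mass at most $p_0=1-\rho$.

Let $\eta_\alpha,\eta'_\alpha$ be independent Bernoulli variables of parameter $\rho/4$, independent of $A$. Put $\zeta_\alpha=(\eta_\alpha-\eta'_\alpha)\delta_\alpha$ and $\mu=\P(\zeta_\alpha\ne0)$.

\begin{lem}\label{lem:halasz}
Let $c_\alpha$ be non-zero complex numbers. For a set $F$ of cells put $q_F=\P(\sum_{\alpha\in F}\zeta_\alpha c_\alpha=0)$. Then $q_F$ does not increase when $F$ is enlarged, and for $F\neq\emptyset$,
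$$
\sup_{z\in\C}\ \P\Big(\sum_{\alpha\in F}a_\alpha c_\alpha=z\Big)\le q_F\le\frac C{\sqrt{|F|}} .
$$
\end{lem}

We shall also use the following elementary fact. Suppose that $D$ of the vectors $v_\alpha$ in a complex vector space are linearly independent. By conditioning on the other coefficients, the atoms of $\sum a_\alpha v_\alpha$ have mass at most $p_0^D$, and those of $\sum\zeta_\alpha v_\alpha$ at most $(1-\mu)^D$.

A \emph{variety} will be an irreducible Zariski closed subset of an affine space over an algebraically closed field. The degree of a closed set is the sum of the degrees of its components. B\'ezout's inequality reads $\deg(V\cap W)\le\deg V\deg W$. The closure of a linear image of $V$ has degree at most $\deg V$, and a proper closed set of degree $D$ lies in a hypersurface of degree at most $D$; see \cite{He}. The sets $\Sigma$ considered below are constructible, so the events involving them are measurable.

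\begin{lem}\label{lem:bezout}
Let $\omega_1,\dots,\omega_\ell$ be independent random vectors. Let $g_i$ be a polynomial of degree at most $d$ on $\C^m$ whose coefficients are functions of $\omega_1,\dots,\omega_i$. Let $\Sigma\subset\C^m$ and $h_i\ge0$. Suppose that $\P(g_i(x)=0)\le\e^{-h_i}$ for every $x\in\Sigma$ and every fixed value of $\omega_1,\dots,\omega_{i-1}$. If $V$ is a variety of dimension $j$, the probability that the $g_i$ have a common zero in $\Sigma\cap V$ is at most
$$
\deg V\sum_{D\subset\{1,\dots,\ell\},\ |D|\le j}d^{|D|}\exp\Big(-\sum_{i\notin D}h_i\Big).
$$
\end{lem}

\begin{proof}
We use induction on $\ell$, the case $\ell=0$ being trivial. We may assume that $V$ meets $\Sigma$. Then $g_1$ vanishes identically on $V$ with probability at most $\e^{-h_1}$. On that event we apply the induction hypothesis to $V$, given $\omega_1$, and obtain the terms with $1\notin D$. Otherwise the components of $V\cap\{g_1=0\}$ have dimension $j-1$ and total degree at most $d\deg V$; there are none if $j=0$. Applying the hypothesis to them gives the terms with $1\in D$.
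\end{proof}

The sum of the factors $d^{|D|}$ is at most $\min\{(d+1)^\ell,(d\ell+1)^j\}$. If $Z\subset I$ meets every $I_b$ and $i\notin Z$, we set
$$
F(i,Z)=\{\alpha:\ i\in\alpha,\ \alpha\setminus\{i\}\subset Z\}.
$$
The entries indexed by $F(i,Z)$ occur in $\partial_if$, and in no other $\partial_{i'}f$ with $i'\notin Z$. They will play the part of $\omega_i$, the remaining entries being fixed.

\subsection{Singular points with full support}

Most of the work goes into the next statement.

\begin{prop}\label{prop:full}
Assume \emph{(H)} and $n_b\ge\theta N$ for all $b$. For large $N$, the probability that $A$ has a singular point with no zero coordinate is at most $N^{-cN}$.
\end{prop}

Choose $o_b\in I_b$ and normalize $x_{o_b}=1$ for each $b$. The other coordinates are indexed by a set $I'$ and range over $X=\C^m$, where $m=N-d$. Let $X^*$ be the set of points of $X$ with no zero coordinate. For $\Sigma\subset X^*$, let $\pi(\Sigma)$ be the probability that $A$ has a singular point in $\Sigma$.

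We measure the additive structure of $x\in X^*$ on a set $F$ of cells by
$$
h_F(x)=-\log\P(g_F(x)=0),\qquad\text{where}\quad g_F(x)=\sum_{\alpha\in F}\zeta_\alpha x^\alpha ,
$$
and we write $h(Z;x)=\min_{i\notin Z}h_{F(i,Z)}(x)$. Put
$$
s=\lfloor N^{0.53}\rfloor,\qquad h_0=\lfloor N^{1.02}\rfloor,\qquad L=\lfloor\theta N/(4s)\rfloor,\qquad \ell=\lfloor\theta N/(40d)\rfloor .
$$
Choose disjoint subsets $B_1,\dots,B_L,\Lambda$ of $I'$. Each $B_l$ has $s$ elements in every $I_b$, and $\Lambda$ has $2\ell$ elements in every $I_b$. Define
$$
h(x)=\max_{1\le l\le L}h(B_l;x).
$$
Since $|F(i,B_l)|\ge s^2$, Lemma~\ref{lem:halasz} gives $h(x)\ge1+\frac12\log N$.

Let $B$ be one of the $B_l$, and suppose that $h(B;x)\ge h\ge0$ on $\Sigma$. Apply Lemmas~\ref{lem:halasz} and \ref{lem:bezout} to the $N-ds$ polynomials $\partial_if$, $i\notin B$. For every variety $V\subset X$ of codimension $r$ we get
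\begin{equation}\label{eq:base}
\pi(\Sigma\cap V)\le\deg V\,(d+1)^N\e^{-h(r-ds)} .
\end{equation}
This remains true if we fix any entries outside the sets $F(i,B)$.

If $V$ has codimension $r$, the function field $\C(V)$ has a transcendence basis made of all but $r$ of the coordinates. We fix one and call its elements the \emph{free} coordinates of $V$. If $V$ meets $X^*$, every coordinate is non-zero in $\C(V)$.

\subsection{Anti-concentration at a generic point}

Let $\one_\alpha\in\C^I$ be the indicator of the cell $\alpha$. These vectors span the space $E$ of vectors whose sums over $I_1,\dots,I_d$ are equal. We have $\dim E=m+1$ and
\begin{equation}\label{eq:grad}
(x_i\partial_if(x))_{i\in I}=\sum_\alpha a_\alpha x^\alpha\one_\alpha\in E .
\end{equation}
We shall show that, for generic $x$, a small part of this sum already avoids any given hypersurface of very large degree. We need the Schwartz--Zippel lemma with multiplicities \cite{DKSS}, in the following form.

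\begin{lem}\label{lem:mult}
Let $P$ be a non-zero polynomial over a field of characteristic zero. Let $\xi$ be a finitely supported random point with independent coordinates whose atoms have mass at most $\beta$. The multiplicity of $P$ at $\xi$ has expectation at most $\beta\deg P$.
\end{lem}

\begin{lem}\label{lem:generic}
Let $\K\supset\C$ be a field, and let $x\in\K^I$ have non-zero coordinates. Let $Z\subset I$ have $14R$ elements in each $I_b$, and suppose that the $x_i$, $i\in Z$, are algebraically independent over $\C$. Let $\cU$ be a set of cells which contains all cells $\alpha\subset Z$, and at least $R^2$ cells of $F(i,Z)$ for each $i\notin Z$. Then, for every non-zero polynomial $P$ of degree at most $t$ on $E\otimes\K$,
$$
\P\Big(P\Big(\sum_{\alpha\in\cU}a_\alpha x^\alpha\one_\alpha\Big)=0\Big)\le Ct\,\e^{-cR^2}.
$$
\end{lem}

\begin{proof}
We may assume that $R$ is large and $\K$ is algebraically closed.

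\emph{Step 1: reduction to $Z$.} Fix the entries whose cells have two or more elements outside $Z$. This only translates $P$. The coordinates $y_i$, $i\notin Z$, of the random vector are now independent. Their atoms have mass at most $p_0^{R^2}$, because the $x^\alpha$, $\alpha\in F(i,Z)$, are linearly independent over $\C$.

The projection $E\to\C^{I\setminus Z}$ is onto, and its kernel is the span $E_Z$ of the $\one_\alpha$, $\alpha\subset Z$. Choose a complement of $E_Z$, and view $P$ as a polynomial on $E_Z\otimes\K$ whose coefficients are polynomials in the $y_i$. By Lemma~\ref{lem:mult}, a given non-zero coefficient vanishes with probability at most $tp_0^{R^2}$. After conditioning on the entries with $\alpha\not\subset Z$, it is therefore enough to prove
\begin{equation}\label{eq:core}
\P(Y\in W)\le C\e^{-cR^2}\deg W,\qquad Y=\sum_{\alpha\subset Z}a_\alpha x^\alpha\one_\alpha ,
\end{equation}
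for every hypersurface $W\subset E_Z\otimes\K$.

\emph{Step 2: weights.} Let $\Delta=\{0,\pm1,\pm R,\pm(R+1)\}$. Label the elements of $Z\cap I_b$ as $[a,j]_b$ and $\langle a,j\rangle_b$, where $0\le a<R$ and $j\in\Delta$. Give them the weights
$$
w([a,j]_b)=a+j\sqrt2,\qquad w(\langle a,j\rangle_b)=j+a\sqrt2 .
$$
The weight of a subset of $Z$ is the sum of the weights of its elements. By algebraic independence and extension of valuations, $\K$ has a real valuation $v$, trivial on $\C$, with $v(x_i)=w(i)$ for $i\in Z$. We call \emph{levels} the $(R-1)^2$ distinct numbers $l_1+l_2\sqrt2$, where $l_1,l_2\in\{0,\dots,R-2\}$.

We claim that, for each level, the vectors $\one_\alpha$ with $\alpha\subset Z$ of that weight span a subspace of $E_Z$ of codimension at most $q=15d$. Let $\xi\in\C^Z$ satisfy $\sum_{i\in\alpha}\xi(i)=0$ for these cells. Suppose that $\xi$ vanishes on the elements $[l_1,j]_b$, $\langle l_2,j\rangle_b$ and $[0,0]_b$, for all $j$ and $b$. There are at most $q$ such elements, so it suffices to show that $\xi=0$.

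Take distinct $b,b',b''$. If $a+a'$ is congruent to $l_1$ or $l_1+1$ modulo $R$, then $j'=l_1-a-a'$ belongs to $\Delta$. The cell made of $[a,j]_b$, $[a',-j]_{b'}$, $\langle l_2,j'\rangle_{b''}$ and the elements $[0,0]$ in the other places has weight $l_1+l_2\sqrt2$. Hence $\xi([a,j]_b)=-\xi([a',-j]_{b'})$. Two consecutive values of $a$ can be paired with the same $a'$. Thus $\xi([a,j]_b)$ does not depend on $a$, and so it is zero. The elements $\langle a,j\rangle_b$ are treated symmetrically, and the claim follows.

Next we assign to each weight a label in $\{0,\dots,q\}$ so that:
\begin{itemize}
\item[(a)] at least $cR^2$ levels have label $0$;
\item[(b)] for all $\nu\ge1$ and all $i,i'\in Z$, possibly equal, there are at least $cR^2$ numbers $z=a+a'\sqrt2$, $0\le a,a'<R$, such that $z+w(i)$ and $z+w(i')$ both have label $\nu$.
\end{itemize}
Independent uniform labels have these properties with positive probability. Indeed, at least $R^2/3$ of the sets $\{z+w(i),z+w(i')\}$ are pairwise disjoint. Chernoff's bound thus applies to each of the $O(R^2)$ conditions.

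Write $Y=Y_0+\cdots+Y_q$, where $Y_\nu$ collects the cells whose weight has label $\nu$. The $Y_\nu$ are independent.

\emph{Step 3: hyperplanes.} Let $\nu\ge1$, and let $\lambda$ be a non-zero linear form on $E_Z\otimes\K$, scaled so that $\min_\alpha v(\lambda(\one_\alpha))=0$. There are $b$ and $i,i'\in Z\cap I_b$ with the following property. Whenever $\alpha\subset Z$ contains $i$, and $\alpha'$ is obtained by replacing $i$ with $i'$, one of $\lambda(\one_\alpha)$, $\lambda(\one_{\alpha'})$ has valuation $0$. To see this, note that their difference depends only on $i,i'$. If it has valuation $0$ for some pair, take that pair. Otherwise all the $\lambda(\one_\alpha)$ have valuation $0$.

Every $z$ in (b) is the weight of a set with one element in each $Z\cap I_{b'}$, $b'\ne b$. Therefore at least $cR^2/2$ of the coefficients $x^\alpha\lambda(\one_\alpha)$ in $\lambda(Y_\nu)$ have distinct valuations. They are linearly independent over $\C$. So $Y_\nu$ lies in a given affine hyperplane with probability at most $\e^{-cR^2}$.

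\emph{Step 4: closed sets of codimension greater than $q$.} Let $k=\dim E_Z-q$. By Step~2, a generic linear map $\Pi:E_Z\to\C^k$ is onto when restricted to the span attached to any level. For each level with label $0$, choose $k$ cells of that weight for which the $\Pi\one_\alpha$ form a basis. Fix all other entries. Let $z_1,\dots,z_M\in\K$ have these levels as valuations, in increasing order, so that $M\ge cR^2$. Then
$$
\Pi Y_0=y_0+z_1\xi_1+\cdots+z_M\xi_M ,
$$
where $y_0$ is fixed and the $\xi_j$ are independent vectors with coordinates in the valuation ring. A bar will denote reduction to the residue field, which contains $\C$. In a suitable basis, $\bar\xi_j$ has independent coordinates with atoms of mass at most $p_0$.

Let $Q\ne0$ be a polynomial on $\K^k$. Let $Q_j(y)$ be a scalar multiple of
$$
Q(y_0+z_1\xi_1+\cdots+z_{j-1}\xi_{j-1}+z_jy)
$$
whose coefficients have minimal valuation $0$. Let $m_j$ be the multiplicity of $\bar Q_j$ at $\bar\xi_j$. By Lemma~\ref{lem:mult}, $\E(m_j\mid\xi_1,\dots,\xi_{j-1})\le p_0\deg\bar Q_j$.

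Moreover $\deg\bar Q_{j+1}\le m_j$. Indeed, $Q_{j+1}(y)$ is proportional to $Q_j(\xi_j+zy)$, where $z=z_{j+1}/z_j$ has positive valuation. This polynomial has a coefficient of degree $m_j$ and valuation $m_jv(z)$, while all its coefficients of higher degree have larger valuation.

It follows that $\E m_M\le p_0^M\deg Q$. If $Q(\Pi Y_0)=0$, then $m_M\ge1$. Now let $W\subset E_Z\otimes\K$ be closed of codimension greater than $q$. Its image under $\Pi$ lies in a hypersurface of degree at most $\deg W$, so $\P(Y_0\in W)\le\e^{-cR^2}\deg W$.

\emph{Step 5: decoupling.} This step follows \cite{CTV,FKS}. Let $\beta_0=\e^{-cR^2}$ be admissible in both Steps~3 and 4, and put $\beta_\nu=\sqrt{2\beta_{\nu-1}}$. We show by induction on $\nu\le q$ that
$$
\P(Y_0+\cdots+Y_\nu\in W)\le\beta_\nu\deg W
$$
for closed sets $W$ of codimension greater than $q-\nu$. The case $\nu=0$ is Step~4. For $\nu\ge1$ we may take $W$ irreducible. The translations preserving $W$ form a closed subgroup, which is a proper linear subspace because the characteristic is zero. Let $Y'_\nu$ be an independent copy of $Y_\nu$. By the Cauchy--Schwarz inequality, the square of our probability is at most
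$$
\P\big(Y_0+\cdots+Y_{\nu-1}\in(W-Y_\nu)\cap(W-Y'_\nu)\big).
$$
By Step~3, the two translates coincide with probability at most $\beta_0$. Otherwise their intersection has smaller dimension than $W$, and degree at most $(\deg W)^2$. The square is thus at most $\beta_0+\beta_{\nu-1}(\deg W)^2\le(\beta_\nu\deg W)^2$. Since $q$ is a constant, the case $\nu=q$ gives (\ref{eq:core}).
\end{proof}

\subsection{Points with little additive structure}

\begin{lem}\label{lem:unstructured}
$\pi(\{x\in X^*:h(x)\ge h_0\})\le\exp(-N^{1.01}/2)$.
\end{lem}

\begin{proof}
At the cost of a factor $L$, fix $B$ among the $B_l$ and consider $\Sigma=\{x\in X^*:h(B;x)\ge h_0\}$. Put $R=2ds$ and $t=\lceil\exp(N^{1.01})\rceil$.

\emph{Step 1: disjoint sets of entries.} Let $g=\lfloor\theta N/(30dR)\rfloor$. In each $(I'\cap I_b)\setminus B$ choose $g$ disjoint groups of $15dR$ elements, numbered modulo $g$. Colour each group with the colours $1,\dots,d$, using each colour $15R$ times.

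A tuple $z=(z_1,\dots,z_d)$ with $\sum z_b\equiv0\pmod g$ selects one group in each $I_b$. Let $\cU_z$ consist of the cells of the following two kinds:
\begin{itemize}
\item all elements lie in the selected groups;
\item exactly one element, say the one in $I_b$, is outside the selected groups, and the other elements have colour $b$.
\end{itemize}
These sets are disjoint. Indeed, $z$ is determined by any $d-1$ of its coordinates, which settles the case of a cell of the first kind. If a cell is of the second kind for two tuples, then, as $d\ge3$, one of its elements is exceptional for neither. Its colour shows that the exceptional place is the same for both tuples, and so the tuples agree.

There are $g^{d-1}\ge cN^{0.94}$ tuples, so we can choose $2R$ of these sets, $\cU_1,\dots,\cU_{2R}$. They contain no cell of any $F(i,B)$, since such a cell has at least two elements in $B$.

Let $V$ be a variety of codimension less than $R$ which meets $X^*$. Then Lemma~\ref{lem:generic} applies to each $\cU_j$, with $\K=\C(V)$. To obtain $Z$, choose $14R$ free coordinates in each selected group, at least $\lfloor14R/d\rfloor$ of each colour. For $i\in I_b\setminus Z$, the cells of $F(i,Z)$ whose other elements have colour $b$ belong to $\cU_j$. There are at least $\lfloor14R/d\rfloor^{d-1}\ge R^2$ of them. Let $\sigma=Ct\e^{-cR^2}$ be the bound of Lemma~\ref{lem:generic}. As $R^2\ge N^{1.06}$, we have $\sigma\le t^{-3}$.

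\emph{Step 2: lowering the dimension.} Let $\Psi_j(r)$ be the supremum of $\pi(\Sigma\cap V)/\deg V$ over varieties $V\subset X$ of codimension $r$, and over all ways of fixing the entries in $\cU_1,\dots,\cU_j$. We claim that, for $r<R$ and $j<2R$,
\begin{equation}\label{eq:rec}
\Psi_j(r)\le C^N(N/t)^{r+1}+2\sigma\,\Psi_{j+1}(r)+2dt\,\Psi_{j+1}(r+1).
\end{equation}

Fix those entries, and fix $V$ meeting $\Sigma$. Let $u$ denote the entries in $\cU_{j+1}$, and $v$ all the others. The vector (\ref{eq:grad}) splits accordingly as $y_u(x)+y_v(x)$. Let $\C[V]_T$ be the space of restrictions to $V$ of polynomials of degree at most $T$, and let $H(T)$ be its dimension. Then
\begin{equation}\label{eq:hilbert}
H(T)\le\deg V\binom{T+\dim V}{\dim V},\qquad H(2T)\le2^mH(T).
\end{equation}
The first bound is Chardin's \cite{Ch}. For the second, recall that $H(T)$ counts the standard monomials of degree at most $T$ for a graded monomial order. A divisor of a standard monomial is standard, and halving the exponents and rounding down is at most $2^m$ to one.

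Put $M=\lfloor2^{-N}\binom{t+m+1}{m+1}\rfloor$ and $H=H(2dt)$. Draw independent copies $v_1,\dots,v_M$ of $v$, independently of $u$. There is a non-zero polynomial $P(x,y)$, of degree at most $t$ in $y\in E$ and with coefficients in $\C[V]_{dt}$, such that
$$
P(x,-y_{v_i}(x))=0\quad\text{on }V,\qquad i=1,\dots,M .
$$
Indeed there are $\binom{t+m+1}{m+1}H(dt)$ unknowns and at most $MH$ linear conditions, and the first number is larger by (\ref{eq:hilbert}). We choose $P$ as a function of the $v_i$ alone, and put
$$
Q_u(x)=P(x,y_u(x))\in\C[V]_{2dt}.
$$
By Step~1, $\P(Q_u=0)\le\sigma$. By construction, $Q_u$ vanishes at every singular point in $V$ of each of the tensors $(u,v_i)$.

Let $\pi_u$ be the conditional probability, given $u$, of a singular point in $\Sigma\cap V$. For a non-zero $Q\in\C[V]_{2dt}$, B\'ezout's inequality bounds the conditional probability of a singular point in $\Sigma\cap V\cap\{Q=0\}$ by
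$$
\pi'=2dt\deg V\,\Psi_{j+1}(r+1).
$$
Call $u$ \emph{bad} if $\pi_u>\pi'+2H/M$. Fix a bad $u$, and let $W_i\subset\C[V]_{2dt}$ be the space of functions vanishing at all singular points in $\Sigma\cap V$ of $(u,v_1),\dots,(u,v_i)$. As long as $W_i\ne0$, the next sample lowers its dimension with conditional probability at least $2H/M$. In an infinite sequence of samples, the expected time needed to reach $0$ is therefore at most $M/2$. So $W_M=0$ with probability at least $1/2$.

Since $Q_u\in W_M$, it follows that $\P(u\text{ is bad})\le2\sigma$. For every $u$ we have $\pi_u\le\deg V\,\Psi_{j+1}(r)$. Hence
$$
\E\pi_u\le\frac{2H}M+2\sigma\deg V\,\Psi_{j+1}(r)+\pi' .
$$
Finally $H\le\deg V\,(3dt)^{m-r}/(m-r)!$ and $M\ge2^{-N-1}t^{m+1}/(m+1)!$. This proves (\ref{eq:rec}).

\emph{Step 3: iteration.} Starting from $\Psi_0(0)$, apply (\ref{eq:rec}) along each branch until either its second or its third term has been used $R$ times. In the first case use $\Psi_j\le1$. In the second use (\ref{eq:base}), which gives $\Psi_j(R)\le(d+1)^N\e^{-h_0R/2}$. We obtain
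$$
\pi(\Sigma)\le4^R\Big(C^N(2dN)^R\frac Nt+(2dt)^R(2\sigma)^R+(2dt)^R(d+1)^N\e^{-h_0R/2}\Big).
$$
Since $R\log N=o(N)$, $\sigma\le t^{-3}$ and $\log t=o(h_0)$, this is at most $C^N/t$.
\end{proof}

\subsection{Points with additive structure}

For a finitely supported random variable $W$, let $\col(W)$ be the probability that two independent copies of $W$ coincide.

\begin{lem}\label{lem:ST}
There is an absolute constant $C_0$ with the following property. Let $W,W'$ be independent finitely supported random elements of a field of characteristic zero, with $\col(W)\col(W')\le\e^{-T}$ for some $T\ge1$. If $\tau\ge C_0T^4\e^{-T}$, then at most $C_0T^8\e^{-T}\tau^{-2}$ non-zero elements $\xi$ satisfy $\col(W+\xi W')\ge\tau$.
\end{lem}

\begin{lem}\label{lem:structured}
$\pi(\{x\in X^*:h(x)<h_0\})\le N^{-cN}$.
\end{lem}

\begin{proof}
We cover the set by at most $C^N$ classes $\Sigma$. In each class we fix the integer $h=\lfloor h(x)\rfloor$ and a set $B$ among the $B_l$ with $h(B;x)\ge h$, so that (\ref{eq:base}) applies. Put
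$$
G=\gamma\min(h,N),
$$
where the constant $\gamma\in(0,1/20]$ is so small that $(1-\mu)^{\ell/2}\le\frac12\e^{-10\gamma N}$. Since $\frac12\log N\le h\le N^{1.02}$,
\begin{equation}\label{eq:G}
G\ge c\log N,\qquad sh=o(GN),\qquad h^8=o(\e^G).
\end{equation}
It is thus enough to prove for each class that
\begin{equation}\label{eq:goal}
\pi(\Sigma)\le C^N\exp(dsh-cGN).
\end{equation}

We start with an observation. Let $r$ and $H$ be given. Suppose that for each variety $V$ of codimension less than $r$ which meets $\Sigma$, there is a set $F$ of cells such that
$$
h_F\le H\ \text{ on }\Sigma,\qquad\P(g_F=0\text{ on }V)\le\tfrac12\e^{-H}.
$$
For each $x\in\Sigma\cap V$, the polynomial $g_F$ then vanishes at $x$, but not identically on $V$, with probability at least $\frac12\e^{-H}$. Since $g_F$ is independent of $A$,
$$
\pi(\Sigma\cap V)\le2\e^H\,\E\big[\one_{\{g_F\ne0\text{ on }V\}}\,\pi(\Sigma\cap V\cap\{g_F=0\})\big].
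$$
Iterating with B\'ezout's inequality, we get
\begin{equation}\label{eq:descent}
\pi(\Sigma)\le(2d\,\e^H)^r\sup_{{\rm codim}\,V=r}\frac{\pi(\Sigma\cap V)}{\deg V}.
\end{equation}

\emph{Case 1: $h(\Lambda;x)\ge h+G/4$.} For each $l$ we fix, as part of the class, an index $i_l\notin B_l$ with $h_{F(i_l,B_l)}(x)\le h+1$. There are at most $N^L\le C^N$ choices.

Let $r=\lfloor Ls/2\rfloor$. If $V$ meets $\Sigma$ and has codimension less than $r$, some $B_l$ contains fewer than $s/2$ non-free coordinates. For $F=F(i_l,B_l)$, at least $s^2/4$ of the monomials $x^\alpha$, $\alpha\in F$, are then linearly independent on $V$. As $h_0=o(s^2)$, we have $(1-\mu)^{s^2/4}\le\frac12\e^{-h-1}$. So (\ref{eq:descent}) holds with $H=h+1$.

In this case (\ref{eq:base}) can be improved. In Lemma~\ref{lem:bezout}, take first the $\partial_if$ with $i\notin B\cup\Lambda$, using the entries of $F(i,\Lambda)$. Then take those with $i\in\Lambda$, using the entries of $F(i,B)$. No polynomial involves the entries assigned to a later one. For $V$ of codimension $r$ this gives
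$$
\pi(\Sigma\cap V)\le\deg V\,(d+1)^N\exp\big(-h(r-ds)-\tfrac G4(r-ds-|\Lambda|)\big).
$$
Here $r=(\frac18+o(1))\theta N$ and $|\Lambda|\le\theta N/20$. Thus (\ref{eq:descent}) yields (\ref{eq:goal}).

\smallskip
In the remaining cases we fix, as part of the class, an index $i\notin\Lambda$ with $h_{F(i,\Lambda)}(x)<h+G/4$. Choose two of the sets $I_b$ which do not contain $i$. Let $J_0$ be the set of the $2\ell$ elements of $\Lambda$ in the first, and let $S$ be a set of $\ell$ elements of $\Lambda$ in the second. Fix one element of $\Lambda$ in each of the $d-3$ remaining sets $I_b$ not containing $i$. This identifies $J_0\times S$ with a subset of $F(i,\Lambda)$. For $J\subset J_0$ write $h_J=h_{J\times S}$. By Lemma~\ref{lem:halasz}, $h_J(x)<h+G/4$ for all $J$.

\emph{Case 2: $h_{\{j\}}(x)\le10G$ for some $j\in J_0$.} Fix $j$. If $V$ meets $\Sigma$ and has codimension less than $\ell/2$, at least $\ell/2$ of the monomials of $\{j\}\times S$ are linearly independent on $V$. By the choice of $\gamma$, (\ref{eq:descent}) holds with $H=10G$ and $r=\lfloor\ell/2\rfloor$. Since $h\ge20G$, (\ref{eq:base}) gives (\ref{eq:goal}).

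\emph{Case 3: $h_{\{j\}}(x)>10G$ for all $j\in J_0$.} Starting from $J=\emptyset$, add elements one at a time as long as one can be found which increases $h_J(x)$ by more than $G$. We end with a set $J$ such that $|J|\le2h/G=o(N)$ and
$$
h_{J\cup\{j\}}(x)\le h_J(x)+G\qquad\text{for all }j\in J_0 .
$$
We fix $J$ and $\nu=\lfloor h_J(x)\rfloor$ as part of the class.

For a variety $V$, let $e(V)$ be the dimension of the closure of its projection to the coordinates in $J\cup S$. Let $U\subset J_0\setminus J$, and suppose that $V$ has codimension $r$ and is invariant under translations in the coordinates of $U$. We claim that
\begin{equation}\label{eq:cyl}
\pi(\Sigma\cap V)\le\deg V\,(d+1)^N\exp\big(-h(r-ds)-6G|U|+7G\,e(V)\big).
\end{equation}
For $V=X$ and $U=J_0\setminus J$ we have $|U|=2\ell-|J|$ and $e(V)=\ell+|J|$. So the claim implies (\ref{eq:goal}).

We prove (\ref{eq:cyl}) by induction on $|U|$. For $U=\emptyset$ it follows from (\ref{eq:base}). Otherwise pick $j\in U$, assume that $V$ meets $\Sigma$, and consider the independent random polynomials
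$$
\varphi=\sum_{j'\in J,\ k\in S}\zeta_{j'k}x_{j'}x_k,\qquad\psi=\sum_{k\in S}\zeta_{jk}x_k .
$$
For $x\in\Sigma\cap V$, the probability that $\varphi(x)+x_j\psi(x)=0$ is $\tau(x)=\exp(-h_{J\cup\{j\}}(x))$. We have
$$
\tau(x)\ge\max(\e^{-h-G/4},\e^{-\nu-1-G})
$$
and
\begin{equation}\label{eq:both}
\P(\varphi(x)=\psi(x)=0)\le\e^{-h_J(x)-10G}\le\min\big(\e^{-\nu-10G},\tfrac12\tau(x)\big).
\end{equation}
Hence the event $\mathcal E_x$ that $\varphi(x)+x_j\psi(x)=0$ and $\psi(x)\ne0$ has probability at least $\tau(x)/2$. On this event, $-\varphi/\psi$ is a non-zero element of $\C(V)$. We say that $x$ is \emph{of the first kind} if this element takes some value $\xi$ with conditional probability at least $1/2$ given $\mathcal E_x$, and \emph{of the second kind} otherwise.

\emph{Points of the first kind.} Let $W,W'\in\C(V)$ be defined like $\varphi,\psi$, with $\eta_\alpha\delta_\alpha$ in place of $\zeta_\alpha$. By (\ref{eq:both}), $\col(W)\col(W')\le\e^{-T}$ with $T=\nu+10G\le2h$. Each value $\xi$ as above satisfies
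$$
\col(W+\xi W')=\P(\varphi+\xi\psi=0\text{ in }\C(V))\ge\tfrac14\e^{-\nu-1-G}.
$$
By (\ref{eq:G}), Lemma~\ref{lem:ST} applies. The number of these values, over all $x$, is at most
$$
Ch^8\e^{\nu-8G}\le\e^{h+G/4-7G}.
$$

For each $\xi$ fix one representation $\xi=-\varphi'/\psi'$ by a possible value $(\varphi',\psi')$ of $(\varphi,\psi)$. The polynomial $\varphi'+x_j\psi'$ is not identically zero on $V$, since $\psi'$ is not and $V$ is invariant in the coordinate $x_j$. It vanishes at every $x$ attached to $\xi$. Indeed, some outcome in $\mathcal E_x$ has $\varphi\psi'=\varphi'\psi$ on $V$, and for this outcome
$$
\psi(x)\big(\varphi'(x)+x_j\psi'(x)\big)=\psi'(x)\big(\varphi(x)+x_j\psi(x)\big)=0 .
$$
The components cut out on $V$ by this polynomial have codimension $r+1$ and total degree at most $2\deg V$. They are invariant in the coordinates of $U\setminus\{j\}$, and $e$ does not increase. By induction, the points of the first kind contribute at most $2\e^{-3G/4}$ times the right side of (\ref{eq:cyl}).

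\emph{Points of the second kind.} Let now $(\varphi',\psi')$ be an independent copy of $(\varphi,\psi)$, and put $D=\varphi\psi'-\varphi'\psi$. If $D$ is not identically zero on $V$, take the components $V'$ of $V\cap\{D=0\}$ on which $\psi$ is not identically zero. They are invariant in the coordinates of $U$, so $\varphi+x_j\psi$ vanishes on none of them. Take the components $V''$ of the sets $V'\cap\{\varphi+x_j\psi=0\}$.

The $V''$ have codimension $r+2$ and total degree at most $6\deg V$. They are invariant in the coordinates of $U\setminus\{j\}$. Since $D$ involves only the coordinates in $J\cup S$, we also have $e(V'')\le e(V)-1$.

A point $x$ of the second kind belongs to some $V''$ whenever both copies satisfy $\mathcal E_x$ and give different elements of $\C(V)$. This has probability at least $\tau(x)^2/8\ge\frac18\e^{-2h-G/2}$. Average as in the proof of (\ref{eq:descent}) and apply the induction hypothesis. The points of the second kind contribute at most $48\e^{-G/2}$ times the right side of (\ref{eq:cyl}).

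The two factors add up to less than $1$, which completes the induction.
\end{proof}

Lemmas~\ref{lem:unstructured} and \ref{lem:structured} together prove Proposition~\ref{prop:full}.

\subsection{Proof of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:support}]
At the cost of a factor $2^N$, fix the support $S$ of the singular point. Write $S_b=S\cap I_b$. All the $S_b$ are non-empty, and one of them has at least $K$ elements.

If $|S|>N-\theta N/2$, then $|S_b|\ge\theta N/2$ for all $b$. The subtensor indexed by $S$ has a singular point with no zero coordinate. Proposition~\ref{prop:full}, with $\theta/2$ in place of $\theta$, bounds the probability by $N^{-cN}$.

Otherwise we apply Lemma~\ref{lem:bezout}, with $V=\C^S$ and with $\Sigma$ the set of vectors with support $S$. Suppose first that two of the $S_b$ have at least $K$ elements. Let $Z$ consist of $K$ elements from each of these two and one element from each other $S_b$. We use all the $\partial_if$ with $i\notin Z$. Their number exceeds $|S|$ by at least $\theta N/2-2K-d$.

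Suppose next that only $S_b$ has at least $K$ elements. Let $Z$ consist of $K$ elements of $S_b$ and one element from each other $S_{b'}$. We use the $\partial_if$ with $i\notin I_b\cup Z$. By (F), their number exceeds $|S|$ by at least
$$
(N-n_b-d)-(n_b+dK)\ge2\theta N-d-dK .
$$

In both situations the excess is at least $\theta N/4$, and $|F(i,Z)|\ge K$ for each polynomial used. Lemmas~\ref{lem:halasz} and \ref{lem:bezout} give the bound $(d+1)^N(C/\sqrt K)^{\theta N/4}$. Integrating over the $u_\alpha$ and $\delta_\alpha$ finishes the proof.
\end{proof}

From now on we work with the original laws of the entries.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose a constant $K$ for which the bound of Theorem~\ref{thm:support} is at most $p^N$. There are at most $N^C$ supports $S$ with all $|S_b|<K$. Fix one of them. If $i\notin S$ and $x$ has support $S$, the entries of $F(i,S)$ have non-zero coefficients in $\partial_if(x)$. By (H), Lemma~\ref{lem:bezout} applies with $V=\C^S$ and $\e^{-h_i}=p$. It bounds the probability of a singular point with support $S$ by $(dN+1)^{|S|}p^{N-2|S|}\le N^Cp^N$.
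\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signs}]
By Theorem~\ref{thm:support}, up to an error $(\lambda_d/2)^n$ we need only consider supports $S$ of bounded size. For $i\in I_b\setminus S$, the sum $\partial_if(x)$ has $k_b=\prod_{b'\ne b}|S_{b'}|$ non-zero terms with independent signs. It cannot vanish if $k_b=1$, so at least two of the $S_b$ have more than one element. It vanishes with probability at most $1/2$ if $k_b=2$, and at most $3/8$ if $k_b\ge3$. This is Erd\H os's inequality \cite{Er}, applied after projecting $\C$ onto a generic real line.

If at most one $k_b$ equals $2$, Lemma~\ref{lem:bezout} bounds the contribution of $S$ by $n^C(\frac12(\frac38)^{d-1})^n=n^C(\frac34\lambda_d)^n$. Otherwise two of the $S_b$ have two elements and all the others have one. The equations with two terms then force the ratio of the two coordinates in each pair to be $\pm1$. Up to scaling on each $I_b$, this leaves $\binom d2n^d(n-1)^2$ points $x$, with coordinates in $\{0,\pm1\}$.

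For such a point, the equations with $i\in S$ say that a $2\times2$ matrix of uniform signs has zero row and column sums. This has probability $1/8$. The equations with $i\notin S$ are independent of these and of each other. So $x$ is a singular point with probability
$$
\frac18\Big(\frac12\Big)^{2(n-2)}\Big(\frac38\Big)^{(d-2)(n-1)}=2\Big(\frac83\Big)^{d-2}\lambda_d^n .
$$
Summing over $x$ gives the main term.

It remains to consider two distinct such points $x,x'$, with supports $S,S'$. The pairs of equations $\partial_if(x)=\partial_if(x')=0$, $i\notin S\cup S'$, are independent. Choose $b$ so that $x$ and $x'$ are not proportional on some $I_{b'}$ with $b'\ne b$. For $i\in I_b\setminus(S\cup S')$, the two equations are given by two non-proportional linear forms in a bounded number of signs, and these forms do not depend on $i$.

Each form has two or four non-zero coefficients, equal to $\pm1$, so its kernel is spanned by sign vectors. After exchanging $x$ and $x'$ if necessary, the second equation therefore fails with probability at least $c$ given the first. Thus both points are singular with probability at most $C\e^{-cn}\lambda_d^n$. There are polynomially many pairs, and the Bonferroni inequalities conclude the proof.
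\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:bern}]
This is the decomposition of \cite{AGKW,BG}, in the form given in \cite[Lemma~2.6]{Pol}. Let $a$ be an entry and $\iota:\C\to\R$ a Borel injection. Let $t$ be minimal with $\P(\iota(a)\le t)\ge\rho$. This probability is at most $\rho+p=1-\rho$. Let $\eps$ be a Bernoulli variable with this parameter. Let $a^+$ and $a^-$ have the laws of $a$ conditioned on $\iota(a)\le t$ and on $\iota(a)>t$ respectively, the three variables being independent. Then $a^+\ne a^-$, and $a^-+(a^+-a^-)\eps$ has the law of $a$. We do this independently for each entry.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:halasz}]
The argument is that of \cite{Ha,KKS}. The numbers $\delta_\alpha c_\alpha$ generate a free abelian group of finite rank. Let $\chi$ be a uniformly distributed character of this group, and write $\chi(\delta_\alpha c_\alpha)=\e^{{\rm i}t_\alpha}$. Each $t_\alpha$ is uniform modulo $2\pi$. If $\eps$ is Bernoulli with parameter $\beta\in[\rho,1-\rho]$, then
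$$
|\E\,\e^{{\rm i}t\eps}|\le1-\beta(1-\beta)(1-\cos t)\le1-\mu(1-\cos t)=:\phi(t),
$$
because $\mu\le\rho/2$. The function $\phi$ is the characteristic function of $\eta_\alpha-\eta'_\alpha$, and $0\le\phi\le1$. Fourier inversion gives $q_F=\E\prod_{\alpha\in F}\phi(t_\alpha)$, together with the first inequality and the monotonicity. By H\"older's inequality,
$$
q_F\le\frac1{2\pi}\int_0^{2\pi}\phi(t)^{|F|}\,dt\le\frac C{\sqrt{|F|}} .
$$
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mult}]
We follow \cite{DKSS} and use induction on the number of variables. Write $\xi=(\xi',\xi'')$, where $\xi''$ is the last coordinate. Let $k$ be the degree of $P$ in the last variable, and $P_k$ the corresponding leading coefficient. Let $m'$ be the multiplicity of $P_k$ at $\xi'$, so that $\E m'\le\beta(\deg P-k)$.

Given $\xi'$, choose a partial derivative $\partial$ of order $m'$ in the first variables with $\partial P_k(\xi')\ne0$. The one-variable polynomial $\partial P(\xi',\cdot)$ has degree $k$. Its multiplicity $m''$ at $\xi''$ thus has conditional expectation at most $\beta k$. The multiplicity of $P$ at $\xi$ is at most $m'+m''$.
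\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ST}]
Let $\Xi$ be a non-empty finite set of such elements $\xi$. Only finitely many field elements are involved, so we may work in $\C$. The complex Szemer\'edi--Trotter theorem \cite{To,Za} says that, for $M$ points in $\C^2$ and $k\ge2$, at most $C(M^2/k^3+M/k)$ lines contain $k$ or more of the points. In this proof the constants are absolute.

Let $S,S'\subset\C$ be finite, $M=|S||S'|$, and let $n_\xi(z)$ be the number of $(w,w')\in S\times S'$ with $w+\xi w'=z$. Then $n_\xi(z)\le\sqrt M$. In $\sum_{\xi\in\Xi}\sum_zn_\xi(z)^2$, the terms with $n_\xi(z)<k$ contribute at most $k|\Xi|M$. By dyadic summation, the others contribute at most $CM^2/k$. Taking $k=\max(2,\sqrt{M/|\Xi|})$ gives
\begin{equation}\label{eq:energy}
\sum_{\xi\in\Xi}\sum_zn_\xi(z)^2\le C\big(|\Xi|M+|\Xi|^{1/2}M^{3/2}\big).
\end{equation}

For $i\ge0$ let $S_i$ and $S'_i$ be the sets of atoms of $W$ and $W'$ with mass in $(2^{-i-1},2^{-i}]$. Put $M_{ij}=|S_i||S'_j|$ and $c_{ij}=4^{-i-j}M_{ij}$. Then
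$$
2^{-i-j}M_{ij}\le4,\qquad c_{ij}\le16\min(\e^{-T},2^{-i-j}).
$$
The square root of $\sum_{\xi\in\Xi}\col(W+\xi W')$ is the $\ell^2$ norm of the function $(\xi,z)\mapsto\P(W+\xi W'=z)$. By the triangle inequality and (\ref{eq:energy}),
\begin{align*}
(|\Xi|\tau)^{1/2}&\le C\sum_{i,j}\big((|\Xi|c_{ij})^{1/2}+(|\Xi|c_{ij})^{1/4}\big)\\
&\le CT^2\big((|\Xi|\e^{-T})^{1/2}+(|\Xi|\e^{-T})^{1/4}\big).
\end{align*}
If $C_0$ is large, the first term on the right is at most half the left side. What remains gives $|\Xi|\le C_0T^8\e^{-T}\tau^{-2}$.
\end{proof}

\end{document}
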